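\documentclass[10pt, conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Short Proof of the Stochastic Interpretation\\ for the Arimoto Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An iteration of the Arimoto algorithm replaces a channel input distribution
$Q$ by a distribution $Q'$ whose Gallager function is at least as large.
Tridenski and Zamir showed that, for a finite-alphabet memoryless channel and
a parameter $\rho>0$, this iteration can be read off an infinite list of
codewords drawn i.i.d.\ from $Q$. The codeword with the largest conditional
Gallager exponent, at the rate set by its position in the list, has a type that
tends to $Q'$ in probability as the word length grows. We give a short,
self-contained proof of their theorem. It rests on one inequality: at every
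word length, the law of the selected codeword is at most $e^2$ times the law of
a word drawn i.i.d.\ from $Q'$. The weak law of large numbers then gives the
theorem, with a rate that does not depend on the channel, on $Q$ or on $\rho$.
\end{abstract}


\section{Introduction} \label{Introduction}
The reliability of a random code depends on the distribution from which it is
drawn. The Arimoto algorithm \cite{Arimoto76} improves this distribution by a
numerical recursion. For a system that must adapt to its channel, it is natural
to ask whether the same improvement can be obtained by imitating a good word of
the current code.

In lossy source coding, such a link between selected codewords and an iterative
algorithm is the {\em natural type selection} of Zamir and Rose
\cite{ZamirRose01}. Tridenski and Zamir \cite[Theorem~1]{TZ15} found a
channel-coding analogue for finite alphabets and a parameter $\rho>0$. In a
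nested family of random codebooks drawn from $Q$, the type of the word with the
best conditional Gallager exponent converges in probability to the Arimoto
update $Q'$. Their proof characterizes $Q'$ by a variational problem, and uses
the method of types to bound the best exponent from both sides. We know of no
other proof; their later work \cite{TZ18} studies a different selection rule,
driven by feedback from the decoder.

In this paper we bound the distribution of the selected word directly. The
selection rule turns out to maximize the likelihood ratio of $Q'$ to $Q$
divided by the index of the word. The chance that a given word is not beaten
then decays geometrically in its index, and summing over the index shows that
no word is selected with more than $e^2$ times its probability under $Q'$.

The idea comes from the exponential races of Maddison \cite{Maddison16} (see
also \cite{MTM14}) and the Poisson functional representation of Li and El~Gamal
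\cite{LiElGamal18}. There the likelihood ratio is divided by the arrival times
of a Poisson process, and the winner has exactly the target distribution. Our
contribution is to recognize the rule of \cite{TZ15} as such a race with the
deterministic times $1,2,3,\ldots$, and to show that these times cost only a
constant factor. No result of any of these papers is used in the proof.

The definitions and the theorem are in Section~\ref{Statement}, and the whole
proof is in Section~\ref{Proof}. Section~\ref{Discussion} compares it with the
original proof and notes two by-products.


\section{Background and Statement of Result} \label{Statement}
We follow the setting of \cite{TZ15}. Fix a memoryless channel $P(y\,|\,x)$
with finite alphabets, an input distribution $Q$, and $\rho>0$. Logarithms are
natural. A letter with $Q(x)=0$ appears in no codeword and keeps probability
zero under the update, so we remove such letters from the alphabet.

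\subsection{\bf Arimoto's Iteration}
For each input letter $x$ define the positive number
\begin{equation} \label{eqA}
A(x) \triangleq \sum_{y} P^{\frac{1}{1+\rho}}(y\,|\,x)
\bigg[\sum_{x'} Q(x') P^{\frac{1}{1+\rho}}(y\,|\,x')\bigg]^{\rho}.
\end{equation}
In this notation the Gallager function \cite{Gallager68} is
$E_0(\rho,Q)=-\log\sum_x Q(x)A(x)$, and the Arimoto update of $Q$ is
\begin{equation} \label{eqUpdate}
Q'(x) \; = \; \frac{1}{K}\,Q(x)\,A(x)^{-1/\rho},
\end{equation}
with $K=\sum_x Q(x)A(x)^{-1/\rho}$; see \cite[eq.~(9)]{TZ15}. Arimoto
\cite{Arimoto76} showed that $E_0(\rho,Q')\geq E_0(\rho,Q)$.

\subsection{\bf Conditional Gallager Exponent}
The {\em type} $Q_{\bf x}$ of a word ${\bf x}=(x_1,\ldots,x_n)$ is the
empirical distribution of its letters. We write $Q({\bf x})=\prod_k Q(x_k)$
and $Q'({\bf x})=\prod_k Q'(x_k)$. The conditional Gallager function of a type
$\widetilde{Q}$ is defined in \cite[eq.~(14)]{TZ15} as
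\begin{equation} \label{eqConditional}
E_0(\rho,Q,\widetilde{Q}) \; \triangleq \; -\sum_x \widetilde{Q}(x)\log A(x).
\end{equation}
Suppose that a word of type $\widetilde{Q}$ is sent, and that $M-1$ competing
words are drawn independently from $Q({\bf x})$. For $\rho\leq 1$, the average
error probability of maximum likelihood decoding is then at most
$M^{\rho}\exp\{-nE_0(\rho,Q,\widetilde{Q})\}$ \cite[Lemma~1]{TZ15}. This bound
only motivates the selection rule below.

\subsection{\bf Statement of Main Result}
Draw words ${\bf X}_1,{\bf X}_2,\ldots$ of length $n$ independently from
$Q({\bf x})$, and let $Q_m$ be the type of ${\bf X}_m$. For each $M$, the first
$M$ words form a codebook. The best exponent of any word in any of these
codebooks is
\begin{equation} \label{eqRule}
\max_{M}\,\max_{m\,\leq\,M}
\bigg\{E_0(\rho,Q,Q_m) - \rho\,\frac{\log M}{n}\bigg\}.
\end{equation}
We check below that the maximum is attained. Let $N_n$ be an index $m$ that
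attains it, with ties broken by any rule.

\vspace{3mm}

\begin{thm}[Favorite type] \label{thmMain}
{\em For every finite-alphabet channel $P$, input distribution $Q$ and
$\rho>0$,
\begin{equation} \label{eqLimit}
Q_{N_n} \;\underset{n\,\rightarrow\,\infty}{\longrightarrow}\; Q'
\qquad \text{in probability,}
\end{equation}
where $Q'$ is given by (\ref{eqUpdate}). More precisely, for all $n\geq 1$ and
$\epsilon>0$, with $\|\cdot\|$ the Euclidean norm,}
\begin{equation} \label{eqRate}
\Pr\big\{\|Q_{N_n}-Q'\|\geq\epsilon\big\} \; \leq \; \frac{e^2}{n\epsilon^2}.
\end{equation}
\end{thm}

\vspace{3mm}

The limit (\ref{eqLimit}) is Theorem~1 of \cite{TZ15}. The bound
(\ref{eqRate}) is the form in which our proof delivers it.


\section{Proof of Main Result} \label{Proof}
We first rewrite the selection rule in terms of the likelihood ratio
$L({\bf x})\triangleq Q'({\bf x})/Q({\bf x})$. By (\ref{eqUpdate}),
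$-\log A(x)=\rho\log\big[KQ'(x)/Q(x)\big]$. Averaging this over the letters of
${\bf X}_m$ gives
\begin{equation} \label{eqIdentity}
E_0(\rho,Q,Q_m) - \rho\,\frac{\log M}{n}
= \rho\log K + \frac{\rho}{n}\log\frac{L({\bf X}_m)}{M}.
\end{equation}
For a given $m$ the best $M\geq m$ is $M=m$. Thus $N_n$ is a maximizer of
$L({\bf X}_m)/m$. A maximizer exists because $L$ takes finitely many values,
all positive, so that these ratios are positive and tend to zero.

\vspace{3mm}

\begin{lemma}[Law of the winner] \label{lemmaWinner}
{\em Let $Q({\bf x})$ and $Q'({\bf x})$ be positive distributions on a finite
set, and $L=Q'/Q$. If ${\bf X}_1,{\bf X}_2,\ldots$ are i.i.d.\ with law $Q$,
and $N$ maximizes $L({\bf X}_m)/m$ over $m\geq 1$, then for every ${\bf x}$}
\begin{equation} \label{eqDomination}
\Pr\{{\bf X}_N={\bf x}\} \; \leq \; e^2\,Q'({\bf x}).
\end{equation}
\end{lemma}

\vspace{3mm}

{\it Proof:}
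Fix ${\bf x}$ and $m$, and put $Z_j = m\,L({\bf X}_j)/L({\bf x})$. The $Z_j$
are positive and i.i.d., and their mean is $m/L({\bf x})$ because
$\mathbb{E}\,L({\bf X}_j)=1$. With $p_j=\Pr\{Z_1>j\}$, the tail-sum formula
gives
\begin{equation} \label{eqTail}
\frac{m}{L({\bf x})} \; \leq \; \mathbb{E}\lceil Z_1\rceil
\; = \; \sum_{j\geq 0}p_j
\; \leq \; 2+\sum_{j\geq 1,\; j\neq m}p_j .
\end{equation}
If $N=m$ and ${\bf X}_m={\bf x}$, then $Z_j\leq j$ for every $j\neq m$. By
independence, the inequality $1-p\leq e^{-p}$, and (\ref{eqTail}),
\begin{align}
\Pr\{N=m,\,{\bf X}_m={\bf x}\}
\; & \leq \; Q({\bf x})\prod_{j\geq 1,\; j\neq m}(1-p_j) \nonumber \\
& \leq \; e^2\,Q({\bf x})\,e^{-m/L({\bf x})}. \label{eqJoint}
\end{align}
Now sum over $m\geq 1$. Since
\begin{displaymath}
\sum_{m\geq 1}e^{-m/L({\bf x})}
\; \leq \; \int_0^{\infty}e^{-t/L({\bf x})}\,dt \; = \; L({\bf x}),
\end{displaymath}
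the total is at most $e^2Q({\bf x})L({\bf x})=e^2Q'({\bf x})$.
\hfill $\Box$

\vspace{3mm}

{\it Proof of Theorem~\ref{thmMain}:}
Let ${\bf X}'$ be a word of $n$ letters drawn i.i.d.\ from $Q'$. The frequency
$Q_{{\bf X}'}(x)$ of a letter $x$ has mean $Q'(x)$ and variance at most
$Q'(x)/n$, so $\mathbb{E}\|Q_{{\bf X}'}-Q'\|^2\leq 1/n$. By
(\ref{eqIdentity}), Lemma~\ref{lemmaWinner} applies with $N=N_n$. Sum
(\ref{eqDomination}) over the words with $\|Q_{\bf x}-Q'\|\geq\epsilon$ and use
Chebyshev's inequality:
\begin{align*}
\Pr\big\{\|Q_{N_n}-Q'\|\geq\epsilon\big\}
\; & \leq \; e^2\,\Pr\big\{\|Q_{{\bf X}'}-Q'\|\geq\epsilon\big\} \\
& \leq \; \frac{e^2}{n\epsilon^2}.
\end{align*}
This is (\ref{eqRate}), and (\ref{eqLimit}) follows. \hfill $\Box$


\section{Discussion} \label{Discussion}
The proof in \cite{TZ15} has four lemmas and a closing step. Its Lemma~2 uses
Lagrange multipliers to identify $Q'$ as the maximizer of
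$E_0(\rho,Q,\widetilde{Q})-\rho D(\widetilde{Q}\|Q)$, where $D$ is the
divergence. Lemma~3 compares the winner with the best word of a fixed
codebook. Lemma~4 shows that a codebook of rate $D(Q'\|Q)$ is likely to contain
a nearly optimal type, and Lemma~5 that no type is likely to appear too early.
Continuity then turns closeness of exponents into closeness of types. The proof
above needs no variational problem, no estimate of the number or the
probability of type classes, and no continuity argument. It uses $Q'$ only
through the defining formula (\ref{eqUpdate}), and each of its inequalities
holds for every $n$.

The Poisson race of \cite{Maddison16,LiElGamal18} explains the form of
(\ref{eqJoint}). There, the number of rivals that beat a word ${\bf x}$
arriving at time $t$ is Poisson with mean $t/L({\bf x})$. The word wins with
probability $e^{-t/L({\bf x})}$, and integration against $Q({\bf x})\,dt$ gives
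exactly $Q'({\bf x})$. Lemma~\ref{lemmaWinner} is a discrete version of this
calculation. The factor $e^2$ pays for the two terms $j=0$ and $j=m$ in
(\ref{eqTail}), which correspond to no rival.

As a first by-product, (\ref{eqDomination}) transfers any upper bound on a
probability for i.i.d.\ letters to the selected word. Hoeffding's inequality
\cite{Hoeffding63} states that the average of $n$ independent $[0,1]$-valued
variables deviates from its mean by $\epsilon$ or more with probability at most
$2e^{-2n\epsilon^2}$. Hence, for each letter $x$,
\begin{displaymath}
\Pr\big\{|Q_{N_n}(x)-Q'(x)|\geq\epsilon\big\}
\; \leq \; 2e^{\,2-2n\epsilon^2}.
\end{displaymath}
By the Borel--Cantelli lemma, (\ref{eqLimit}) holds almost surely, however the
lists for different $n$ are coupled.

The second by-product concerns the endpoint $\rho=0$, which the proof in
\cite{TZ15} also excludes. There (\ref{eqUpdate}) is undefined and all words
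tie in (\ref{eqRule}). The place of (\ref{eqUpdate}) is taken by the capacity
iteration \cite{Arimoto72,Blahut72}, $Q'(x)=Q(x)e^{d(x)}/K$, where $K$ again
normalizes and
\begin{displaymath}
d(x) \; = \; \sum_y P(y\,|\,x)
\log\frac{P(y\,|\,x)}{\sum_{x'}Q(x')P(y\,|\,x')}.
\end{displaymath}
For this $Q'$ we have
\begin{displaymath}
\sum_x Q_m(x)\,d(x)-\frac{\log m}{n}
\; = \; \log K+\frac{1}{n}\log\frac{L({\bf X}_m)}{m}.
\end{displaymath}
If $N_n$ is chosen to maximize the left side, then Lemma~\ref{lemmaWinner}
applies as before, and (\ref{eqLimit}) and (\ref{eqRate}) hold for the capacity
iteration too. Like the rule of \cite{TZ15}, this one requires the channel to
be known.


\end{document}
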